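# Optimal Coverage Accuracy of Simultaneous Confidence Bands for Ratios of Quantile Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratios of quantile functions, such as growth incidence curves, are usually reported with simultaneous confidence bands that are conservative or justified only to first order. We determine how close the coverage of such a band can be to its nominal level. If the quantile densities have smoothness $s\ge1$, we construct a randomised band on the whole of $(0,1)$ with coverage $1-\alpha+O(n^{-s+\varepsilon})$. This holds uniformly over the smoothness class, and for one-sided as well as two-sided bands. Outside vanishing tail regions the band agrees to first order with the oracle band that knows the quantile densities. The Csörgő–Révész condition alone gives the error $O(n^{-1+\varepsilon})$, far below the rate $n^{-1/2}\log n$ of the approximation by Brownian bridges. A matching lower bound shows that no non-degenerate band improves the exponent $s$.

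## 1 Introduction

Consider two positive random variables $X_1$ and $X_2$ with distribution functions $F_1$ and $F_2$, observed through independent samples of sizes $n_1$ and $n_2$. Put $n=\min\{n_1,n_2\}$. The curve
$$
g(p)=\frac{F_2^{-1}(p)}{F_1^{-1}(p)},\qquad p\in(0,1),
$$
compares the two distributions quantile by quantile. For incomes at two dates, a power of $g$ minus one is the growth incidence curve of Ravallion and Chen (2003). A claim that all poor quantiles have gained calls for a one-sided simultaneous band, and a claim about the shape of the curve calls for a two-sided one.

Dunker, Klasen and Krivobokova (2017) derived bands for $g$ from an approximation by Brownian bridges, which has rate $n^{-1/2}\log n$ when the quantile densities are known. In their Theorem 3 the quantile densities are estimated. The rate is then slower than $n^{-1/3}$, and the band lives on $[n^{-\beta},1-n^{-\beta}]$ with $\beta<1/7$. Unless the two quantile densities are proportional, the critical value is inflated by a term of order $\sqrt{\log\log n}$. Their Theorem 4 claims exact limiting coverage for a second band under the condition of Csörgő and Révész (1978) alone. Proposition 1 below shows that this second band can undercover.

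Bands with exact limiting coverage on compact subintervals are available by resampling; see Chernozhukov, Fernández-Val and Melly (2013), Belloni et al. (2019) and, for recent extensions, Liu et al. (2026). Chernozhukov et al. (2020) subtract two one-sample bands, which needs no smoothness but is conservative. The distribution-free bands of Doksum and Sievers (1976) and Switzer (1976) concern a shift function indexed by the outcome and not by $p$. Higher-order accuracy has been studied at a fixed $p$, where Portnoy (2012) and Goldman and Kaplan (2018) obtain coverage errors of order $n^{-2/3}\log n$. We know of no simultaneous band for $g$ with a proven coverage error $o(n^{-1/2})$, and of no lower bound for such bands.

We measure accuracy by the worst coverage error over a class of distributions, as in Hall and Jing (1995) and Calonico, Cattaneo and Farrell (2022). Our main result is that the best attainable error under smoothness $s$ has exponent exactly $s$. The assumptions of Theorem 4 of Dunker et al. (2017) correspond to $s=1$.

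The exponent has a simple explanation. Oscillations of a quantile function with wavelength below $n^{-1/2}$ cannot be located from the data, and their size relative to the standard error is $n^{-s/2}$. We give the band a slightly rough boundary, so that the first-order effect of these oscillations averages out over $p$. Only the square $n^{-s}$ remains. This cancellation uses no symmetry between two boundaries, so it works for one-sided bands too. A concavity argument shows that the square cannot be removed.

Section 2 introduces the model and the oracle band. Section 3 contains the construction, its coverage error and the lower bound, and Section 4 concludes. All proofs are in the Appendix.

## 2 Estimation and asymptotic distribution

### 2.1 Quantile ratio estimator

Let $Q_j=\log F_j^{-1}$ be the quantile function of $\log X_j$, and let $\widehat Q_j$ be its empirical version. We work with
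$$
\Delta=\log g=Q_2-Q_1,\qquad \widehat\Delta=\widehat Q_2-\widehat Q_1 .
$$
A band $[L,U]$ for $\Delta$ gives the band $[e^L,e^U]$ for $g$ with the same coverage, and likewise for the growth incidence curve. Without the logarithm, the results apply to the quantile treatment effect.

**Assumption 1.** Let $\gamma\ge2$ and $s=k+\nu\ge1$, with $k\ge0$ an integer and $0<\nu\le1$. Each $Q_j$ has a continuous derivative $q_j>0$ on $(0,1)$. The functions $\ell_j(y)=\log q_j\{1/(1+e^{-y})\}$ satisfy
$$
|\ell_j(0)|\le\gamma,\qquad \|\ell_j^{(i)}\|_\infty\le\gamma\ \ (1\le i\le k),\qquad |\ell_j^{(k)}(y)-\ell_j^{(k)}(y')|\le\gamma|y-y'|^{\nu}.
$$

We denote the class of such pairs $Q=(Q_1,Q_2)$ by $\mathcal P(s,\gamma)$. The Csörgő–Révész condition says that $\ell_j'=p(1-p)q_j'/q_j$ is bounded. Hence every pair satisfying Assumptions 1 and 2 of Dunker et al. (2017), in particular every log-normal pair, lies in some $\mathcal P(1,\gamma)$. Pareto and log-logistic distributions satisfy our assumption for every $s$.

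Limits are taken as $n\to\infty$. Unless stated otherwise, they are uniform over $\mathcal P(s,\gamma)$ and over all $n_1,n_2$ with minimum $n$. A quantity is *negligible* if it is $O(n^{-B})$ for every $B$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

### 2.2 Approximation by Brownian bridges

Fix $\alpha\in(0,1/2)$ and a non-empty set of sides $\mathcal S\subset\{+1,-1\}$. Side $+1$ refers to the lower boundary $L$ and side $-1$ to the upper boundary $U$. A boundary whose side is not in $\mathcal S$ is infinite. Write $\|x\|_{\mathcal S}=\max_{\iota\in\mathcal S}\sup_p\iota x(p)$. For independent Brownian bridges $B_1,B_2$ put
$$
\sigma=\Big(\frac{q_1^2}{n_1}+\frac{q_2^2}{n_2}\Big)^{1/2},\qquad w_j=\frac{q_j}{\sqrt{n_j}\,\sigma},\qquad Z=w_1B_1-w_2B_2 .
$$
Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|Z\|_{\mathcal S}$. It depends on $Q$, $n_1$ and $n_2$. Finally, set
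$$
\delta=(\log n)^{-2},\qquad I_k=[\delta/k,\,1-\delta/k],\qquad I=I_1 .
$$

**Lemma 1.** *Every sequence of sample sizes with $n\to\infty$ and of pairs in $\mathcal P(s,\gamma)$ has a subsequence with the following properties.*

*(i) $Z$ converges uniformly, almost surely, to a continuous process $Z_\infty$. The distribution function of $\|Z_\infty\|_{\mathcal S}$ is continuous and strictly increasing on $(0,\infty)$. For each $\alpha<1/2$, $c_\alpha$ converges to its $(1-\alpha)$-quantile, which is positive.*

*(ii) The variable $\max_{\iota\in\mathcal S}\sup_I\iota(\widehat\Delta-\Delta)/\sigma$ converges in distribution to $\|Z_\infty\|_{\mathcal S}$.*

Thus the *oracle band* $\widehat\Delta\pm c_\alpha\sigma$ has limiting coverage $1-\alpha$ on $I$. To compare another band with it, we use the standardised distances
$$
d_{+1}=(\widehat\Delta-L)/\sigma,\qquad d_{-1}=(U-\widehat\Delta)/\sigma .
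$$

## 3 Simultaneous confidence bands

### 3.1 Direct confidence bands

Let $B$ be a Brownian bridge and $k_\alpha$ the $(1-\alpha)$-quantile of $\sup|B|$. The band in Theorem 4 of Dunker et al. (2017) has the boundaries $\widehat Q_2(p\pm k_\alpha/\sqrt{2n_2})-\widehat Q_1(p\mp k_\alpha/\sqrt{2n_1})$.

**Proposition 1.** *Let $n_1=n_2$ and fix $Q\in\mathcal P(1,\gamma)$ with $q_1=\tau q_2$ for a constant $\tau\ne1$. The upper limit of the coverage of this band is at most*
$$
\mathbb P\Big\{\sup|B|\le k_\alpha\frac{1+\tau}{\sqrt{2+2\tau^2}}\Big\}<1-\alpha .
$$

This applies to any two log-normal distributions with different scale parameters. For $\alpha=0.05$ the bound tends to about $0.68$ as $\tau\to0$.

### 3.2 Calibrated confidence bands

Fix a maximal smoothness $\bar s\ge1$, a number $\kappa\in(0,1/16]$ and an integer $m\ge(\bar s+2)/\kappa$. Set
$$
b=n^{-1/2+\kappa},\qquad h=n^{-1/2+2\kappa},\qquad \eta=(\log n)^{-2},\qquad N=\lfloor n/(\log n)^2\rfloor .
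$$
Let $K$ be a symmetric $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. Write $K_h=h^{-1}K(\cdot/h)$. For large $n$ the band is built in four steps.

**Step 1: pilot estimators.** From each sample set aside a block $0$ of $N$ observations and blocks $1,\dots,m$ of $mN$ observations each. The remaining $n_j'=n_j-(m^2+1)N$ observations form the *main sample*. Let $\widehat Q_{j,i,k}$ be the empirical quantile function of the first $kN$ log-observations in block $i$ of sample $j$. Choose $a_1,\dots,a_m$ with $\sum_ka_k=1$ and $\sum_ka_kk^{-r}=0$ for $r=1,\dots,m-1$. On $I_2$ define
$$
R_j^{(0)}=K_h*\widehat Q_{j,0,1},\qquad R_j^{(i)}=\sum_{k=1}^ma_k\,K_b*\widehat Q_{j,i,k}\quad(i=1,\dots,m).
$$
Let $\tilde\sigma$ be $\sigma$ with $q_j$ replaced by the derivative of $R_j^{(0)}$. If $\tilde\sigma$ vanishes somewhere on $I$, report the whole real line. Let $\tilde\Delta$ be the difference of the empirical quantile functions of the main log-samples, convolved with $K_h$.

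**Step 2: rough boundaries.** Put $\varpi(p)=\{(p-\delta)(1-\delta-p)\}^m$ and split $I$ into $\lceil n^{\bar s+1}\rceil$ equal cells. For each cell $A$ and each $\iota\in\mathcal S$, draw an independent standard exponential variable $E_{A,\iota}$, and set $\xi_\iota(p)=\log(E_{A,\iota}/\int_A\varpi)$ for $p\in A$. For a critical value $c$, the boundaries on $I$ are
$$
L=\tilde\Delta-\tilde\sigma\,(c+\eta\xi_{+1}),\qquad U=\tilde\Delta+\tilde\sigma\,(c+\eta\xi_{-1}).\tag{1}
$$

**Step 3: calibration.** Consider pairs $R=(R_1,R_2)$ of $C^1$ functions on $I_2$, taken modulo constants, with the norm $\|R\|=\max_j\sup_{I_2}|R_j'|$. Extend them continuously by constants outside $I_2$. Let $V_1,V_2$ be the empirical quantile functions of independent uniform samples of sizes $n_1',n_2'$. Define on $I$
$$
x_R=\frac1{\tilde\sigma}\sum_{j=1}^2(-1)^j\{K_h*(R_j\circ V_j)-R_j\},
$$
and put
$$
\Lambda_c(x)=\sum_{\iota\in\mathcal S}\int_I\varpi\,e^{(\iota x-c)/\eta},\qquad \varphi_c=e^{-\Lambda_c},\qquad \Psi(c;R)=\mathbb E_V\,\varphi_c(x_R).
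$$
We will see that $\Psi(c;Q)$ is essentially the coverage of (1). The function $\Psi(\cdot\,;R)$ increases continuously and strictly from $0$ to $1$. Define $c_\pm$ by $\Psi(c_\pm;R^{(0)})=1-\alpha\pm1/\log n$, and let
$$
\lambda(R)=\frac{1-\alpha-\Psi(c_-;R)}{\Psi(c_+;R)-\Psi(c_-;R)},
$$
$$
\widehat\lambda=\sum_{k=0}^m\frac1{k!}D^k\lambda(R^{(0)})\big[R^{(1)}-R^{(0)},\dots,R^{(k)}-R^{(0)}\big].\tag{2}
$$
In (1) use $c=c_+$ with probability $\widehat\lambda$, truncated to $[0,1]$, and $c=c_-$ otherwise.

**Step 4: tails.** Put $y_j=(\bar s+1)\log n_j$ and $\epsilon_j(p)=\sqrt{2p(1-p)y_j/n_j}+y_j/n_j$. For $p\notin I$ use the boundaries
$$
\widehat Q_2\{p\pm\epsilon_2(p)\}-\widehat Q_1\{p\mp\epsilon_1(p)\},
$$
where $\widehat Q_j(v)=-\infty$ for $v\le0$ and $\widehat Q_j(v)=\infty$ for $v>1$.

Several ingredients are borrowed. Calibration by estimated coverage goes back at least to Beran (1987). The weights $a_k$ are those of the generalised jackknife (Schucany, Gray and Owen, 1971). The estimator (2) has the form studied by Koltchinskii and Li (2023), who build on Nemirovski (2000) and Robins et al. (2008). The functional $\eta\log\Lambda_0$ is a soft maximum, which Chernozhukov, Chetverikov and Kato (2013) use as a proof device. Here the classical max-stability of the Gumbel law builds it into the band. Step 4 subtracts one-sample bands as in Chernozhukov et al. (2020).

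**Theorem 1.** *For every $s\in[1,\bar s]$ and $\gamma\ge2$ there is a constant $C$ such that the following hold uniformly over $\mathcal P(s,\gamma)$.*

*(i) For all large $n$,*
$$
\Big|\mathbb P\{L(p)\le\Delta(p)\le U(p)\ \text{for all }p\in(0,1)\}-(1-\alpha)\Big|\le C(\log n)^C\,n^{-s+4\kappa(s+1)} .
$$

*(ii) For every $\theta>0$, w.o.p. $\sup_I|d_\iota-c_\alpha|\le\theta$ for all $\iota\in\mathcal S$.*

*(iii) With probability $1-O(n^{-\bar s})$, at every $p\notin I$ with $p(1-p)\ge C\log n/n$, the boundaries with sides in $\mathcal S$ lie within $C\sum_jq_j(p)\sqrt{p(1-p)\log n_j/n_j}$ of $\Delta(p)$.*

The construction uses neither $s$ nor $\gamma$. For small $\kappa$, a single band therefore has error $O(n^{-s+\varepsilon})$ for all $s\le\bar s$. By (ii), this accuracy costs nothing in first-order width. Neither tail monotonicity nor proportionality of $q_1$ and $q_2$ is needed, and $n_1/n_2$ is unrestricted.

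### 3.3 Lower bound for the coverage error

A band that is empty with probability $\alpha$ and unbounded otherwise has no coverage error, so a lower bound needs some restriction. We call a sequence of bands *non-degenerate* if there are constants $\alpha'<1/2$ and $C$ such that, w.o.p.,
$$
c_{\alpha'}\le d_\iota(p)\le C\qquad\text{for all }p\in I,\ \iota\in\mathcal S .
$$
In words, the band contains the oracle band of some level above one half, and it is contained in a multiple of that band. Its shape is otherwise arbitrary, and it may be randomised. Coverage events are assumed to be measurable. The band of Theorem 1 is non-degenerate: take $\alpha<\alpha'<1/2$ and use Theorem 1(ii) and Lemma 1(i).

**Theorem 2.** *Let $s\ge1$, $\gamma\ge2$ and $n_1=n_2=n$. For every non-degenerate sequence of bands, every $\varepsilon>0$ and all large $n$,*
$$
\sup_{\mathcal P(s,\gamma)}\Big|\mathbb P\{L(p)\le\Delta(p)\le U(p)\ \text{for all }p\in(0,1)\}-(1-\alpha)\Big|\ge n^{-s-\varepsilon}.
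$$

**Corollary 1.** *For one-sided and two-sided bands alike, $s$ is the supremum of all $r$ for which some non-degenerate band has coverage error $O(n^{-r})$ uniformly over $\mathcal P(s,\gamma)$.*

## 4 Conclusion

The accuracy of a simultaneous band for a ratio of quantile functions is limited by the smoothness of the distributions, not by the approximation by Brownian bridges. Under smoothness $s$ the optimal coverage error is $n^{-s}$, up to arbitrarily small powers of $n$. It is attained on all of $(0,1)$, with the first-order width of the oracle band on $I$.

The result is asymptotic. The band is randomised, its calibration requires high-dimensional integrals, and we make no claim about its performance at moderate sample sizes. The exact sub-polynomial factor in the optimal rate remains open.

## References

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics* 213, 4–29.

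Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* 74, 457–468.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28, 2998–3022.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Chernozhukov, V., Fernández-Val, I. and Melly, B. (2013). Inference on counterfactual distributions. *Econometrica* 81, 2205–2268.

Chernozhukov, V., Fernández-Val, I., Melly, B. and Wüthrich, K. (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. *J. Amer. Statist. Assoc.* 115, 123–137.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* 6, 882–894.

Doksum, K. A. and Sievers, G. L. (1976). Plotting with confidence: graphical comparisons of two populations. *Biometrika* 63, 421–434.

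Dunker, F., Klasen, S. and Krivobokova, T. (2017). Asymptotic distribution and simultaneous confidence bands for ratios of quantile functions. arXiv:1710.09009, version of October 2017.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

Goldman, M. and Kaplan, D. M. (2018). Non-parametric inference on (conditional) quantile differences and interquantile ranges, using L-statistics. *Econometrics J.* 21, 136–169.

Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23, 363–375.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Liu, N., Liu, Y., Sasaki, Y. and Zhang, Y. (2026). Long-term quantile treatment effects with combined experimental and observational data. arXiv:2611.22984.

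Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Mathematics* 1738. Springer.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* 40, 1714–1736.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Ravallion, M. and Chen, S. (2003). Measuring pro-poor growth. *Economics Letters* 78, 93–99.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66, 524–533.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

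Switzer, P. (1976). Confidence procedures for two-sample problems. *Biometrika* 63, 13–25.

## A Appendix

We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le C(\log n)^Cy$. Constants may depend on $\alpha,s,\bar s,\gamma,\kappa,m,K$ and on the order of any derivative involved. For a uniform sample of size $N'$, let $G$ be the empirical distribution function, $V$ its quantile function, and $\mathbb G=\sqrt{N'}(G-\mathrm{id})$. Besides the elementary inequalities for sums of independent variables, we use the following two results.

**Theorem 3** (Massart, 1990; Shorack and Wellner, 1986, Section 14.2). *For $y>0$, $\mathbb P(\|\mathbb G\|_\infty>y)\le2e^{-2y^2}$. There is an absolute constant $C$ such that, for $0<\ell\le1/2$ and $0<y\le\sqrt{N'\ell}$,*
$$
\mathbb P\Big\{\sup_{|u-v|\le\ell}|\mathbb G(u)-\mathbb G(v)|>y\sqrt\ell\Big\}\le C\ell^{-1}e^{-y^2/C}.
$$

**Theorem 4** (Prékopa, 1973; Ehrhard, 1983). *Let $A_0,A_1\subset\mathbb R^d$ be convex and $A_\theta=(1-\theta)A_0+\theta A_1$, $0<\theta<1$. If $\rho$ has a log-concave density, then $\rho(A_\theta)\ge\rho(A_0)^{1-\theta}\rho(A_1)^\theta$. If $\mu$ is Gaussian and $\Phi$ is the standard normal distribution function, then*
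$$
\Phi^{-1}\{\mu(A_\theta)\}\ge(1-\theta)\Phi^{-1}\{\mu(A_0)\}+\theta\,\Phi^{-1}\{\mu(A_1)\}.
$$

### A.1 Proofs of Section 2

Except in the proof of Theorem 2, location equivariance lets us assume $Q_j(1/2)=0$. Assumption 1 gives $q_j(u)+|Q_j(u)|\le C\{u(1-u)\}^{-\gamma}$. On $I_{32}$, both $1/q_j$ and the Hölder norm of order $s$ of $q_j$ are $\tilde O(1)$. Hence, on $I_2$,
$$
n^{-1/2}\lesssim\sigma\lesssim n^{-1/2},\qquad Q_j-K_\ell*Q_j\lesssim\ell^{s+1}\quad(\ell\in\{b,h\}).\tag{3}
$$
By Theorem 3, a uniform sample of size $N'\ge N$ satisfies w.o.p.
$$
\|\mathbb G\|_\infty\le(\log n)^{3/4},\qquad \sup_{|u-v|\le2\ell}|\mathbb G(u)-\mathbb G(v)|\le\sqrt\ell\,\log n\quad(\ell\in\{b,h\}).\tag{4}
$$
We have $|G\circ V-\mathrm{id}|\le1/N'$ and $\|V-\mathrm{id}\|_\infty=\|G-\mathrm{id}\|_\infty$. On the event (4), a Taylor expansion therefore gives
$$
Q_j\circ V-Q_j=-q_j\mathbb G/\sqrt{N'}+\tilde O\big(\sqrt{b/n}\big)\quad\text{on }I_2,\tag{5}
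$$
$$
K_h*(Q_j\circ V)-Q_j=-q_j\mathbb G/\sqrt{N'}+\tilde O\big(\sqrt{h/n}+h^2\big)\quad\text{on }I.\tag{6}
$$

**Proof of Lemma 1.** The $w_j$ are bounded by one and are $2\gamma$-Lipschitz on the logit scale. A subsequence therefore converges locally uniformly. Since the bridges vanish at $0$ and $1$, $Z$ converges uniformly along it.

Let $H$ be the distribution function of $\|Z_\infty\|_{\mathcal S}$. It is log-concave, by Theorem 4 applied to finite grids. It is positive on $(0,\infty)$ because $|Z_\infty|\le|B_1|+|B_2|$. It tends to one, and $H(c)\le\Phi(2c)<1$. So $H$ is continuous and strictly increasing on $(0,\infty)$, with $H(0)\le1/2$. This proves (i).

By (5), $(\widehat\Delta-\Delta)/\sigma=w_1\mathbb G_1-w_2\mathbb G_2+o_P(1)$ uniformly on $I$. Donsker's theorem gives (ii). $\square$

### A.2 Proofs of Section 3

**Proof of Proposition 1.** Fix a compact interval $J\subset(0,1)$. By (4) and (5), the boundaries equal $\widehat\Delta\pm k_\alpha(q_1+q_2)/\sqrt{2n}+o_P(n^{-1/2})$ uniformly on $J$. This half-width is $\sigma k_\alpha(1+\tau)/\sqrt{2+2\tau^2}$. The $w_j$ are constant, so $(\widehat\Delta-\Delta)/\sigma$ converges to a Brownian bridge on $J$. Let $J$ increase to $(0,1)$. $\square$

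The proof of Theorem 1 rests on three lemmas. Write $R^b=K_b*Q$, $R^h=K_h*Q$ and $\bar R=\mathbb ER^{(1)}$. These functions, and $Q$ itself when it is an argument of $x$ or $\Psi$, are restricted to $I_2$ and extended as in Step 3.

**Lemma 2.** *W.o.p., $\|R^{(i)}-Q\|\lesssim n^{-1/4}$ for $0\le i\le m$, and $(1/\tilde\sigma)^{(k)}\lesssim\sqrt n\,h^{-k}$ on $I$ for $0\le k\le m$. Moreover, $\mathbb E\|R^{(1)}\|^2\lesssim n$ and $\|\bar R-R^b\|\lesssim n^{1/2-\kappa m}$.*

**Proof.** Let $N\le N'\le mN$, $\ell\in\{b,h\}$ and $p\in I_2$. Summing over the jumps of $Q_j\circ V$ gives
$$
\{K_\ell*(Q_j\circ V)\}'(p)=\int_0^1K_\ell\{p-G(u)\}\,q_j(u)\,du .\tag{7}
$$
On the event (4), only $|u-p|\le2\ell$ contributes. For such $u$ we have $G(u)=u+D+\tilde O(\sqrt{\ell/n})$, where $D=G(p)-p$ and $|D|\le\ell$. Thus (7) equals
$$
(K_\ell*q_j)(p-D)+\tilde O\{(n\ell)^{-1/2}\}=q_j(p)+\tilde O(n^{-1/4}).
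$$
The $k$-th derivative of (7) is $\tilde O(\ell^{-k})$. Together with (3), this proves the first two claims.

For $u<\delta/32$, Chernoff's bound gives $\mathbb P\{G(u)\ge\delta/4\}\le(4eu/\delta)^{N'\delta/4}$, and the upper tail is symmetric. With the polynomial bound on $Q_j$, this yields $\mathbb E\sup_{I_4}|Q_j\circ V|^2\lesssim1$. Hence $\mathbb E\|R^{(1)}\|^2\lesssim b^{-2}\le n$. The same bound shows that $u\notin I_{32}$ contributes a negligible amount to the expectation of (7).

For $u\in I_{32}$, expand $K_b\{p-G(u)\}$ around $G(u)=u$ with a remainder of order $m$. The remainder has expectation $\tilde O(b^{-m-1}n^{-m/2})=\tilde O(n^{1/2-\kappa m})$. For $1\le i<m$, the moment $\mathbb E\{G(u)-u\}^i$ is a polynomial in $1/N'$ of degree less than $m$ without constant term. The weights $a_k$ annihilate these terms. The term $i=0$ gives $K_b*q_j$. $\square$

In the next two lemmas we condition on a value of block $0$ for which the bounds of Lemma 2 on $R^{(0)}$ and $\tilde\sigma$ hold. All bounds are uniform in that value and in $c\in\mathbb R$.

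**Lemma 3.** *(i) For each $k$, $\|D^k\varphi_c\|\lesssim1$ on $C(I)$ with the supremum norm.*

*(ii) For each $k$ and all $R$, $\|D^k\Psi(c;R)\|\lesssim n^{2\kappa k}$.*

*(iii) The band (1) covers $\Delta$ on $I$ with probability $\Psi(c;Q)+\tilde O(n^{-\bar s})$.*

**Proof.** (i) We have $\|D^k\Lambda_c\|\le\eta^{-k}\Lambda_c$, and $y^ie^{-y}$ is bounded on $[0,\infty)$ for each $i$.

(ii) The map $R\mapsto x_R$ is linear, and
$$
\|x_R\|_\infty\lesssim\sqrt n\,\big(h+\max_j\|V_j-\mathrm{id}\|_\infty\big)\|R\| .
$$
Differentiate under the expectation and use (i), Theorem 3 and $\sqrt n\,h=n^{2\kappa}$.

(iii) Represent the main log-samples as $Q_j$ applied to uniform samples. W.o.p., $V_j$ maps the $h$-neighbourhood of $I$ into $I_2$, and then $(\tilde\Delta-\Delta)/\tilde\sigma=x_Q$. Given the main samples, the coverage probability is then $e^{-\Lambda^*}$ with
$$
\Lambda^*=\sum_{\iota\in\mathcal S}\sum_A\Big(\int_A\varpi\Big)\sup_Ae^{(\iota x_Q-c)/\eta}.
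$$
Since $x_Q'\lesssim\sqrt n/h\le n$ and the cells have length at most $n^{-\bar s-1}$, we get $\log\Lambda^*-\log\Lambda_c(x_Q)\lesssim n^{-\bar s}$. Finally, $y\mapsto\exp(-e^y)$ is 1-Lipschitz. $\square$

The next lemma is the central step. It shows that the high-frequency part of $Q$ affects the coverage only quadratically.

**Lemma 4.** $\ \Psi(c;Q)-\Psi(c;R^b)\lesssim nh^{2s+2}$.

**Proof.** Put $r=Q-R^b$ and $x^h=x_{R^h}$. We have $\|x_R\|_\infty\lesssim\sqrt n\max_j\|R_j\|_\infty$. Expand $\varphi_c(x_Q)$ and $\varphi_c(x_{R^b})$ around $x^h$. By (3) and Lemma 3(i),
$$
\Psi(c;Q)-\Psi(c;R^b)=\mathbb E\,D\varphi_c(x^h)[x_r]+\tilde O(nh^{2s+2}).
$$
As $1-\kappa m\le-\bar s-1$, it suffices to show that the linear term is $\tilde O(n^{1-\kappa m})$.

Fix $j$, let $G$ correspond to $V_j$, and put $J_p(v)=\int_{-\infty}^{p-v}K_h$. Since $u<V_j(v)$ if and only if $G(u)<v$, every $R$ satisfies, for $p\in I$,
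$$
K_h*(R_j\circ V_j)(p)=K_h*R_j(p)+\int_{I_2}\{J_p(G(u))-J_p(u)\}R_j'(u)\,du.\tag{8}
$$
So sample $j$ contributes three terms to $\tilde\sigma x_r$: the term $K_h*r_j$, the term $r_j$, and the integral in (8) with $R=r$. We treat them in turn.

*First term.* On $I$ we have $K_h*r_j=(K_h-K_b*K_h)*Q_j$. The vanishing moments of $K$ give $\|K_h-K_b*K_h\|_1\le C(b/h)^m$. The contribution is $\tilde O(n^{1/2-\kappa m})$.

*Second term.* Here $D\varphi_c(x^h)[r_j/\tilde\sigma]=\int_Ifr_j$, where
$$
f=-\frac{\varphi_c(x^h)\,\varpi}{\eta\,\tilde\sigma}\sum_{\iota\in\mathcal S}\iota\, e^{(\iota x^h-c)/\eta}.
$$
Let $Y=1+\sqrt n\max_i\|V_i-\mathrm{id}\|_\infty$, which has bounded moments of all orders. On $I$ we have $\tilde\sigma x^h=\sum_i(-1)^iK_h*(R_i^h\circ V_i-Q_i)$, and on $I_2$ we have $R_i^h\circ V_i-Q_i\lesssim Y/\sqrt n$. Hence $(x^h)^{(k)}\lesssim Yh^{-k}$ for $k\le m$. We can therefore choose $\rho\le h$ with $1/\rho\lesssim Y/h$ such that $|(x^h)^{(k)}|\le\eta\rho^{-k}$ for $1\le k\le m$.

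Let $I'\subset I$ be an interval of length $\rho$ containing $p$. On $I'$, the function $e^{\iota x^h/\eta}$ varies by a factor of at most $e$. Equivalence of norms on polynomials of degree $2m$ gives $|\varpi^{(k)}(p)|\le C\rho^{-k-1}\int_{I'}\varpi$. It follows that
$$
\big|\big(\varpi\,e^{(\iota x^h-c)/\eta}\big)^{(k)}(p)\big|\le C\rho^{-k-1}\Lambda_c(x^h),\qquad k\le m .
$$
Since $\Lambda_c\varphi_c\le1$, we obtain $f^{(m)}\lesssim\sqrt n\,(Y/h)^{m+1}$.

Because $\varpi$ has zeros of order $m$ at the ends of $I$, the extension of $f$ by zero has a Lipschitz derivative of order $m-1$, with the same bound. By the symmetry of $K$,
$$
\int fr_j=\int(f-K_b*f)\,Q_j\lesssim b^m\sqrt n\,(Y/h)^{m+1}.
$$
The expectation is $\tilde O(n^{1-\kappa m})$.

*Third term.* Its expected contribution is $\int_{I_2}M(u)r_j'(u)\,du$, where
$$
M(u)=\mathbb E\,A\{u,G(u),x^h\},\qquad A(u,v,x)=D\varphi_c(x)\big[\{J_\cdot(v)-J_\cdot(u)\}/\tilde\sigma\big].
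$$
We claim that $M^{(k)}\lesssim\sqrt n\,h^{-k}$ for $k\le m$. Say that a function $A(u,v,x)$ has *size* $\beta$ if $\|\partial_u^i\partial_v^{i'}D_x^{i''}A\|\lesssim\beta h^{-i-i'}$ for all fixed orders $i,i',i''$. The function above has size $\sqrt n$.

Let $\mathbb E_{k,u}$ denote expectation when $k$ of the $n_j'$ uniform variables are replaced by the constant $u$. For any $A$ of finite size, evaluated at $(u,G(u),x^h)$, we have
$$
\frac{d}{du}\mathbb E_{k,u}A=\mathbb E_{k,u}A_1+\mathbb E_{k+1,u}A_2,\tag{9}
$$
where
$$
A_1=\partial_uA-(-1)^j(R^h_j)'(u)\,D_xA\big[\{J_\cdot(v)-J_\cdot(v-k/n_j')\}/\tilde\sigma\big],
$$
$$
A_2=(n_j'-k)\{A(u,v,x)-A(u,v-1/n_j',x)\}.
$$
To verify (9), fix the free variables and increase $u$. Between free variables $G(u)$ is constant, and by (8) the derivative of $A$ is $A_1$. When $u$ crosses a free variable, $x^h$ is continuous and $G(u)$ jumps by $1/n_j'$. At that moment $k+1$ variables sit at $u$. Each of the $n_j'-k$ free variables has density one, so taking expectations gives the integrated form of (9).

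If $A$ has size $\beta$ and $k\le m$, then $A_1$ and $A_2$ have size $\beta/h$. For $A_2$ this is the mean value theorem. For $A_1$, the $i$-th derivative of $(R_j^h)'$ is $\tilde O(h^{-i})$, and the $i$-th $v$-derivative of the direction in brackets is $\tilde O\{\sqrt n/(n_j'h^{i+1})\}$. Iterating (9) proves the claim.

Outside $[3\delta/4,1-3\delta/4]$, the event (4) implies $J_p(G(u))=J_p(u)$ for all $p\in I$. So $M$ is negligible there. Multiply $M$ by a smooth cut-off that equals one on this interval, is supported in $[5\delta/8,1-5\delta/8]$ and has derivatives $\tilde O(1)$. Call the product $M_0$. Then
$$
\int M_0\,r_j'=\int(M_0-K_b*M_0)\,q_j\lesssim\sqrt n\,(b/h)^m=n^{1/2-\kappa m}.\qquad\square
$$

**Proof of Theorem 1.**

*Tails and part (iii).* Bernstein's inequality gives
$$
\mathbb P\Big\{|G_j(u)-u|>\sqrt{2u(1-u)y_j/n_j}+y_j/(3n_j)\Big\}\le2e^{-y_j}.
$$
Apply it on the grid $u=i/n_j$ and use monotonicity between grid points. With probability $1-O(n^{-\bar s})$ we get $|G_j(p)-p|<\epsilon_j(p)$ for all $p$ and both $j$. On this event $\widehat Q_j(p-\epsilon_j)\le Q_j(p)\le\widehat Q_j(p+\epsilon_j)$, so the band covers $\Delta$ outside $I$.

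If $p(1-p)\ge C\log n/n$ with $C$ large, then $3\epsilon_j(p)\le p(1-p)/2$ and $\epsilon_j\{p\pm3\epsilon_j(p)\}\le2\epsilon_j(p)$. On the same event, $\widehat Q_j(p\pm\epsilon_j)$ then lies between $Q_j(p-3\epsilon_j)$ and $Q_j(p+3\epsilon_j)$. On this range $q_j\le Cq_j(p)$, which proves (iii).

*Part (i).* Condition on a good value of block $0$, and let $\|R-R^{(0)}\|\lesssim n^{-1/4}$. By Lemma 3(ii), $\Psi(c;R)-\Psi(c;R^{(0)})\lesssim n^{-1/8}$. So the denominator of $\lambda(R)$ is at least $1/\log n$, and $\|D^k\lambda(R)\|\lesssim n^{2\kappa k}$. By Lemma 2 this applies to the whole segment from $R^{(0)}$ to $\bar R$.

The blocks are independent, so $\mathbb E\widehat\lambda$ is the Taylor polynomial of $\lambda$ at $R^{(0)}$, evaluated at $\bar R$. Therefore
$$
\mathbb E\widehat\lambda-\lambda(\bar R)\lesssim n^{-(m+1)/8}\le n^{-\bar s}.
$$
W.o.p. $\widehat\lambda=1/2+\tilde O(n^{-1/8})$. By independence and Lemma 2, $\mathbb E\widehat\lambda^2\le n^C$. Truncation thus changes the expectation by a negligible amount.

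Given block $0$, the choice between $c_-$ and $c_+$ is independent of the main samples and of the $\xi_\iota$. By Lemma 3(iii), the coverage on $I$ is
$$
\{1-\lambda(\bar R)\}\Psi(c_-;Q)+\lambda(\bar R)\Psi(c_+;Q)+\tilde O(n^{-\bar s}).
$$
Lemmas 2, 3(ii) and 4 let us replace $Q$ by $\bar R$ at the cost $\tilde O(nh^{2s+2})$. After this replacement the first two terms sum to exactly $1-\alpha$, by the definition of $\lambda$. Since $nh^{2s+2}=n^{-s+4\kappa(s+1)}$, part (i) follows.

*Part (ii).* W.o.p. all $|\log E_{A,\iota}|$ are at most $(\log n)^{3/2}$. Also $|\log\int_A\varpi|\le C\log n$. Hence $\eta\xi_\iota\to0$ uniformly. Lemma 2 gives $\tilde\sigma/\sigma=1+\tilde O(n^{-1/4})$.

The empirical process of the full sample $j$ is
$$
\sqrt{n_j'/n_j}\;\mathbb G_j^{\rm main}+\sqrt{1-n_j'/n_j}\;\mathbb G_j^{\rm pilot},
$$
and $1-n_j'/n_j\le C(\log n)^{-2}$. So (4), (5) and (6) give $\sup_I|\tilde\Delta-\widehat\Delta|/\sigma\le C(\log n)^{-1/4}$ w.o.p.

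It remains to show that $c_\pm-c_\alpha\to0$ uniformly over good values of block $0$. Take any sequence of sample sizes, pairs and good values, and pass to a subsequence as in Lemma 1. With an independent standard exponential $E$,
$$
\Psi(c;Q)=\mathbb P\{\eta\log\Lambda_0(x_Q)-\eta\log E\le c\}.
$$
By (6) and Donsker's theorem, we may assume that $\sup_I|x_Q-Z_\infty|\to0$ almost surely. Then $\eta\log\Lambda_0(x_Q)\to\|Z_\infty\|_{\mathcal S}$. The upper bound holds because $\varpi\le1$. For the lower bound, integrate over a fixed compact subinterval of $(0,1)$ on which some $\iota Z_\infty$ is close to the supremum.

Thus $\Psi(\cdot\,;Q)$ converges to the distribution function in Lemma 1(i). Since $\Psi(c_\pm;Q)\to1-\alpha$, we obtain $c_\pm-c_\alpha\to0$. $\square$

**Proof of Theorem 2.** Denote the worst-case coverage error by $\varepsilon_n$. We may assume $\varepsilon_n\le1/4$. Fix $\kappa\in(0,1/16]$ and an integer $m\ge(2s+2)/\kappa$, and put
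$$
\omega=n^{1/2+\kappa},\qquad a=n^{-3\kappa}\omega^{-s-1},\qquad \sigma_0=\sqrt{10/n},\qquad A=2a/\sigma_0,\qquad v=\log n .
$$
We prove $\varepsilon_n\ge cA^2$ for some $c>0$. This suffices, because $A^2\asymp n^{-s-2\kappa(s+4)}$ and $\kappa$ is arbitrary.

*Step 1: a basis.* Split $I$ into $\lceil1/\delta\rceil$ equal cells. Inside each cell place a translate of one $C^\infty$ bump with values in $[0,1]$. Choose the bump equal to one outside a fraction $\delta$ of the cell, with derivatives $\tilde O(1)$. Let $e_1',\dots,e_d'$ be an $L^2$-orthonormal basis of the mean-zero functions in the span of the bumps. Put $e_i(p)=\int_0^pe_i'$ and $e=(e_1,\dots,e_d)$. Then $d\le v^2$, $e$ vanishes outside $I$, and each derivative of $e$ is $\tilde O(1)$.

The projection of $\mathbf 1_{[0,p]}-p$ onto this space is $e(p)\cdot e'$. In particular $|e(p)|\le1/2$. The squared norm of the residual is at most $C\delta$. Indeed, a bounded combination of bumps matches $\mathbf 1_{[0,p]}-p$ outside a set of measure $O(\delta)$, and its mean is removed by subtracting $O(\delta)$ times the sum of the bumps.

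Bernstein's inequality on a grid of mesh $1/n$, with monotonicity between grid points, now shows that a uniform sample of size $n$ satisfies w.o.p.
$$
\sup_p\Big|\mathbb G(p)-e(p)\cdot\int e'\,d\mathbb G\Big|\le v^{-1/4}.\tag{10}
$$
The same bound holds for a Brownian bridge $B$, by Gaussian tail bounds and its modulus of continuity. The vector $\int e'\,dB$ is standard normal.

*Step 2: a family of distributions.* Let $\zeta\in C_c^\infty(0,1)$ equal one on $[1/8,7/8]$. Let $\chi\in C_c^\infty(1/4,3/4)$ satisfy $0\le\chi\le1$ and $\chi(1/2)=1$. Put $(k_1,k_2)=(1,3)$ and $\nu_j=(-1)^jk_j/\sqrt{10}$. For $t\in T=\{t\in\mathbb R^d:|t|\le v^3\}$, $|r|\le2\pi m/\omega$ and $\psi\in[0,2\pi]$, define
$$
Q_j(p)=k_j\Big\{p+\frac{\nu_j\,t\cdot e(p)}{\sqrt n}\Big\}-3r\zeta(p)+a\chi(p)\sin\Big\{\omega\Big(p-\frac{3r}{k_j}\Big)+\psi\Big\}.
$$
The Hölder norm of order $s$ of $q_j-k_j$ tends to zero, so these pairs lie in $\mathcal P(s,\gamma)$ for large $n$. Denote the law of the data by $\mathbb P_{r,t,\psi}$. With $D_t(p)=2p+\sigma_0\,t\cdot e(p)$, the target is
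$$
\Delta(p)=D_t(p)+2a\chi(p)\sin(\omega r)\cos(\omega p+\psi-2\omega r).\tag{11}
$$

We need bounds on the density $f_j(x)$ of $\log X_j$ on $[0,k_j]$. Let $p_0(x)$ and $f_j^0(x)$ be the distribution function and the density when the sine term is omitted. Both are smooth functions of $(x,r,t/\sqrt n)$ with derivatives $\tilde O(1)$. Put $\Theta=\omega(p_0-3r/k_j)+\psi$.

Substitute $p=p_0+ay$ in $Q_j(p)=x$ and divide by $a$. The resulting equation for $y$ is smooth in $(x,r,t/\sqrt n,1/\omega,a\omega,\Theta)$, and its $y$-derivative is $k_j+o(1)$. By the implicit function theorem, $y$ and $f_j=1/q_j(p_0+ay)$ are smooth in these variables, with derivatives $\tilde O(1)$. At $a\omega=0$ we have $f_j=f_j^0$. Hence
$$
f_j=f_j^0+a\omega\,H_j(x,r,t/\sqrt n,1/\omega,a\omega,\Theta),
$$
where $H_j$ and its derivatives are $\tilde O(1)$, and $H_j=0$ unless $p_0\in\operatorname{supp}\chi$.

Near that set, $p_0-3r/k_j=x/k_j-\nu_j\,t\cdot e(p_0)/\sqrt n$. So every derivative of $\Theta$ in $(r,t)$ is $\tilde O(n^\kappa)$. Since $a\omega\le n^{-1/2-4\kappa}$, we conclude that
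$$
\partial_r^kf_j\lesssim n^{(k-1)/2}\qquad(1\le k\le m),\tag{12}
$$
and, at $r=0$,
$$
k_jf_j(x)=1-\nu_j\,t\cdot e'(x/k_j)/\sqrt n+\tilde O(n^{-1/2-2\kappa}).\tag{13}
$$
The remainder bound in (13) also holds for its first two $t$-derivatives.

*Step 3: an accurate band must cover certain false curves at the nominal rate.* By (12), $\partial_r^k\log f_j\lesssim n^{(k-1)/2}$. Its mean is $\tilde O(n^{k/2-1})$, because $\int\partial_r^kf_j=0$ and all other terms in it are products of at least two derivatives. The $k$-th derivative of the log-likelihood is therefore $\tilde O(n^{k/2})$ in $L^m$. By Faà di Bruno's formula and Hölder's inequality, $\partial_r^m\mathbb P_{r,t,\psi}(E)\lesssim n^{m/2}$ for every event $E$.

Put $W_\psi(p)=A\chi(p)\cos(\omega p+\psi)$. By (11), $\Delta=D_t\pm\sigma_0W_\psi$ at the $m$ nodes $r=(\mp\pi/2+2\pi i)/\omega$, $i=0,\dots,m-1$. At each node, the probability of covering this fixed curve is within $\varepsilon_n$ of $1-\alpha$. Extrapolate to $r=0$ with the Lagrange polynomial. Its weights depend only on $m$, and its error is $\tilde O\{(\sqrt n/\omega)^m\}$. At $r=0$ the true curve is $D_t$. We obtain
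$$
\Big|\sum_\pm\mathbb P_{0,t,\psi}(D_t\pm\sigma_0W_\psi\text{ is covered})-2\,\mathbb P_{0,t,\psi}(D_t\text{ is covered})\Big|\le C\varepsilon_n+\tilde O(n^{-\kappa m}).\tag{14}
$$
The remaining steps show that an average of this second difference is at most $-cA^2$.

*Step 4: the posterior of $t$.* Give $t$ the prior $\mathcal N(0,v^2\,\mathrm{Id})$ conditioned on $T$. Let $\mathbf P_\psi$ be the joint law of $t$ and the data at $r=0$, where the data include any auxiliary randomisation. Let $\mathbb P_0$ be the law of the data when $Q_j(p)=k_jp$. Define
$$
S=-n^{-1/2}\sum_{j,i}\nu_j\,e'(\log X_{j,i}/k_j),\qquad \log\frac{d\mathbb P_{0,t,\psi}}{d\mathbb P_0}=t\cdot S-\frac{|t|^2}2+\varrho_\psi(t).
$$
Then, w.o.p. under every $\mathbb P_{0,t',\psi'}$,
$$
\sup_\psi\|\varrho_\psi\|_{C^2(T)}\le n^{-\kappa}.\tag{15}
$$

To see this, consider the summand $\log(k_jf_j)+\nu_j\,t\cdot e'/\sqrt n$. All bounds in this paragraph include two $t$-derivatives. By (13), the summand is $\tilde O(n^{-1/2-2\kappa})$. Since $k_jf_j-1$ and $e'$ are centred under $\mathbb P_0$, expanding the logarithm shows that its $\mathbb P_0$-mean is $-\nu_j^2|t|^2/(2n)+\tilde O(n^{-1-2\kappa})$. Passing to $\mathbb P_{0,t',\psi'}$ changes the density of one observation by $\tilde O(n^{-1/2})$, so the formula for the mean persists. Now use $\nu_1^2+\nu_2^2=1$ and Hoeffding's inequality on a net in $(t,\psi)$ of mesh $n^{-C}$. The logarithm of its cardinality is $\tilde O(1)$, and the next derivatives are polynomially bounded. This gives $\|\varrho_\psi\|_{C^2(T)}\lesssim n^{-2\kappa}$, hence (15).

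Next, write the log-observations as $Q_j$ applied to uniform variables. A Taylor expansion with $a\le1/n$ and $-\int e_i''\,(t\cdot e)=t_i$, together with (5), gives w.o.p.
$$
S=t-\sum_j\nu_j\int e'\,d\mathbb G_j+\tilde O(n^{-1/2}),\qquad \frac{\widehat\Delta-D_t}{\sigma_0}=-\sum_j\nu_j\mathbb G_j+o(1)\ \text{ on }I .
$$
Under the prior, w.o.p. $|t|\le Cv^2$ and $\sup_p|t\cdot e(p)|\le v^{7/4}$. By Bernstein's inequality, w.o.p. each coordinate of $\int e'\,d\mathbb G_j$ is at most $v$ in absolute value. Put $\bar t=v^2S/(1+v^2)$. Using (4) and (10), we obtain w.o.p. under $\mathbf P_\psi$
$$
|\bar t\,|\le Cv^2,\qquad \sup_I|\widehat\Delta-D_{\bar t}|/\sigma_0\le Cv^{-1/4}.\tag{16}
$$

On our family $\sigma/\sigma_0\to1$ and $w_j\to|\nu_j|$. So $c_{\alpha'}$ tends to the $(1-\alpha')$-quantile of $\|B\|_{\mathcal S}$. The functions $d^0_\iota=d_\iota\sigma/\sigma_0$ depend on the data only. Non-degeneracy yields constants $c_1,c_2$, with $c_1$ above the median of $\|B\|_{\mathcal S}$, such that w.o.p.
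$$
c_1\le d^0_\iota\le c_2\quad\text{on }I,\ \iota\in\mathcal S.\tag{17}
$$

Let $\Omega$ be the event that (15), (16) and (17) hold. It depends on the data only, and $\mathbf P_\psi(\Omega^c)$ is negligible uniformly in $\psi$. Let $\mu=\mathcal N\{\bar t,\,v^2(1+v^2)^{-1}\mathrm{Id}\}$. Completing the square gives
$$
d\mathbf P_\psi=M\,\mathbf 1_T(t)\,e^{\varrho_\psi(t)}\,\mu(dt)\,d\mathbb P_0,\tag{18}
$$
where $M>0$ depends on the data but not on $t$ or $\psi$.

Put $Z_t=(\widehat\Delta-D_t)/\sigma_0$. By (16) and Step 1, the following hold uniformly on $\Omega$. First, $\mu(T)\to1$. Second, for $t\sim\mu$, the process $Z_t$ can be coupled with a Brownian bridge $B$ so that $\sup_I|Z_t-B|\to0$ in probability.

*Step 5: strict concavity.* Fix data in $\Omega$, and define the convex sets
$$
\mathcal C_\beta=\{t\in T:\ \iota Z_t\le d_\iota^0+\beta\chi\ \text{on }I,\ \iota\in\mathcal S\},
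$$
$$
\mathcal C(W)=\{t\in T:\ \iota(Z_t-W)\le d^0_\iota\ \text{on }I,\ \iota\in\mathcal S\}.
$$
Thus $t\in\mathcal C(W)$ means that $D_t+\sigma_0W$ is covered on $I$. Let $\Gamma(\beta)=\mu(\mathcal C_\beta)$. By Theorem 4, $z=\Phi^{-1}\circ\Gamma$ is concave where it is finite. It is also non-decreasing.

Choose $\beta_1\in(0,1]$ such that $c_1-\beta_1$ exceeds the median of $\|B\|_{\mathcal S}$, and put $\beta_2=c_2+2$. The coupling and (17) give, for some $c>0$ and all large $n$,
$$
\Gamma(-\beta_1)\ge\tfrac12+c,\qquad\Gamma(\beta_1)\le1-c,\qquad\Gamma(\beta_2)-\Gamma(\beta_1)\ge c .
$$
For the last bound, fix $\iota\in\mathcal S$. The set of paths with $|B|<c_1+\beta_2\chi$ and $\iota B(1/2)>c_2+\beta_1$ is open and non-empty, so it has positive probability.

By concavity, $z(0)$ and all slopes of $z$ on $[-\beta_1/2,\beta_1/2]$ therefore lie in a fixed compact subset of $(0,\infty)$. Bound $z$ by a tangent at zero, and use that $\Phi''<0$ on $(0,\infty)$. For $|\beta|\le A$ this yields
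$$
\Gamma(\beta)+\Gamma(-\beta)-2\Gamma(0)\le-c\beta^2,\qquad \Gamma(A)-\Gamma(-A)\le CA.\tag{19}
$$

Let $\langle\cdot\rangle$ denote the average over $\psi\in[0,2\pi]$. For every $t\in T$ we have the Fréchet-type bound
$$
\big\langle\mathbf 1\{t\in\mathcal C(\pm W_\psi)\}\big\rangle\le\big\langle\mathbf 1\{t\in\mathcal C_{A\cos\psi}\}\big\rangle.\tag{20}
$$
Indeed, both sides vanish if $t$ violates a constraint at a point where $\chi=0$. Otherwise put $\beta_{\iota,p}=\{\iota Z_t(p)-d_\iota^0(p)\}/\chi(p)$ for $\chi(p)>0$. Membership in $\mathcal C(\pm W_\psi)$ requires $\pm\iota A\cos(\omega p+\psi)\ge\beta_{\iota,p}$ for every $(\iota,p)$. So the left side of (20) is at most $\inf_{\iota,p}\langle\mathbf 1\{A\cos\psi\ge\beta_{\iota,p}\}\rangle$. This infimum equals the right side, because $\cos\psi$ has a continuous distribution.

Put $\Xi_\psi=\mathbf 1_{\mathcal C(W_\psi)}+\mathbf 1_{\mathcal C(-W_\psi)}-2\cdot\mathbf 1_{\mathcal C_0}$. From (19) and (20),
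$$
\Big\langle\int\Xi_\psi\,d\mu\Big\rangle\le-cA^2/2.\tag{21}
$$

It remains to include the factor $e^{\varrho_\psi}$. With $\theta=n^{-\kappa/2}$, write $e^{\varrho_\psi}\mu=(1-\theta)\mu+\rho_\psi$ on $T$. By (15), the density of $\rho_\psi$ with respect to $\mu$ is $\theta\{1+o(1)\}$ in $C^2(T)$. Hence $\rho_\psi$ is log-concave, and $\theta\mu/2\le\rho_\psi\le2\theta\mu$ on $T$.

Let $\rho_\pm=\rho_\psi\{\mathcal C(\pm W_\psi)\}$. We have
$$
\tfrac12\mathcal C(W_\psi)+\tfrac12\mathcal C(-W_\psi)\subset\mathcal C_0,\qquad \mathcal C_{-A}\subset\mathcal C(\pm W_\psi)\subset\mathcal C_A .
$$
The second chain and (19) give $\rho_\pm\ge\theta/4$ and $|\rho_+-\rho_-|\le C\theta A$. The first inclusion and Theorem 4 then give
$$
\int\Xi_\psi\,d\rho_\psi\le(\sqrt{\rho_+}-\sqrt{\rho_-})^2\le C\theta A^2 .
$$
Since $\theta\to0$, combining this with (21) shows that, on $\Omega$,
$$
\Big\langle\int_T\Xi_\psi\,e^{\varrho_\psi}\,d\mu\Big\rangle\le-cA^2/4.\tag{22}
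$$

*Step 6: conclusion.* Outside $I$, all three curves in (14) equal $2p$. Let $O$ be the event that the band covers $2p$ there. It depends on the data only, and $\mathbf P_\psi(O)\ge1-\alpha-\varepsilon_n\ge1/4$. By (15) and (18),
$$
\mathbb E_0[M\mathbf 1_{O\cap\Omega}]\ge\tfrac12\mathbf P_\psi(O\cap\Omega)\ge\tfrac1{10}.
$$
Average the second difference in (14) over the prior and over $\psi$. By (18) and (22), the result is at most $-cA^2/40$ plus a negligible term. Since $\tilde O(n^{-\kappa m})=o(A^2)$, inequality (14) yields $\varepsilon_n\ge c'A^2$ for some $c'>0$ and all large $n$. $\square$
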